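# The Strategic Formation of Multi-Hub Networks over Expanding and Random Layers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the two-layer network formation problem of Moradi Shahrivar and Sundaram. A designer pays $c$ per edge and gains $b(k)$ for each pair of nodes that are neighbors in a reference layer and $k$ hops apart in the designed layer. The problem is NP-hard in general. We determine the structure of its solutions on large expanding or random reference layers, for fixed parameters with $b(1)>b(2)>b(3)$ and $c>b(1)-b(2)$.

If the reference layer contains a sufficiently good spanning expander, every optimal layer is close to a *quorum network*: it has a bounded number of hubs, and the other nodes attach to pairwise intersecting sets of hubs. If an arbitrary reference layer is perturbed by independent noise of any fixed positive rate, then with high probability some exactly optimal layer has this form and can be found in polynomial time.

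We also find two sharp thresholds for a single hub. A star is optimal on all such expanding layers when $c>\frac43(b(1)-b(2))$. With high probability it is optimal at every cost in our range when the reference edges appear independently, with probabilities much larger than $(\log n)/n$ and at most $1/2$. On Erdős–Rényi layers of density strictly between $1/2$ and $1$, the limiting optimal architecture instead passes through infinitely many multi-hub phases as the cost decreases.

## I. Introduction

The designer of a transportation or communication network must weigh the cost of links against the value of short routes. A basic prediction of the theory of strategic network formation is that this trade-off produces a hub. In the distance-based model of Jackson and Wolinsky [1], [2], the efficient network is complete, a star, or empty. Hendricks, Piccione and Tan [3] reach a similar conclusion for an airline. In these models all pairs of nodes matter equally. Real carriers often operate several hubs, which is usually explained by capacity limits [4] or geography [5].

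Moradi Shahrivar and Sundaram [6] dropped the symmetry between pairs. In their model, a reference layer lists the pairs that matter, and a second layer is built as a *best response* to it. They proved that finding a best response is NP-hard. They described best responses when edges are very cheap, when the reference layer is a forest, and when it contains a spanning star. They also asked for algorithms with provable guarantees and for a treatment of randomness. Their later work [7] considers links formed between two networks. These results leave open what an optimal layer looks like for a typical reference layer, and whether the star survives when demand is incomplete.

Here we answer these questions for large reference layers that are expanding or random. We assume that the benefit strictly decreases over the first three distances, and that an edge costs more than the gain from shortening one route from two hops to one. The optimal architectures turn out to be the *quorum systems* of distributed computing [8]. There is a bounded set of hubs, every other node is joined to some of them, and any two such nodes share a hub. This description holds approximately whenever the reference layer contains a good enough spanning expander (Theorem 1). After any fixed rate of independent noise is added to an arbitrary reference layer, it holds exactly for some best response, which can then be computed in polynomial time with high probability (Theorem 2). Conversely, every quorum system whose quorums cannot be shrunk arises, on almost all nodes, for suitable parameters (Proposition 1).

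We then determine when one hub is enough (Theorem 3). The star result of Jackson and Wolinsky extends to all reference layers containing a good enough spanning expander once the edge cost exceeds $4/3$ times their threshold. It extends with no increase in the threshold to random layers that are not too sparse and have edge probabilities at most $1/2$. Neither constant can be improved. For Erdős–Rényi layers of density strictly between $1/2$ and $1$, the single jump from direct links to a star splits into infinitely many transitions (Theorem 4). Thus several hubs can be optimal without geography, congestion or capacity limits. Finally, we apply these results to a game between several designers who face random demand.

## II. Definitions

All networks are simple undirected graphs on a set $N$ of $n$ nodes. We write $xy$ for an unordered pair, $N_G(v)$ for the neighborhood of $v$ in $G$, and $d_G(x,y)$ for distance. A *star* always spans $N$.

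A *quorum system* on a finite set $K$ is a nonempty family $\mathcal F$ of nonempty, pairwise intersecting subsets of $K$, called *quorums*. A *transversal* is a subset of $K$ that meets every quorum. The system is *critical* if no proper subset of a quorum is a transversal. Examples of critical systems are a single singleton, the $j$-subsets of a $(2j-1)$-set (a *majority system*), and the lines of a finite projective plane.

**Definition 1.** A network $G$ is a *quorum network* with hub set $K\subseteq N$ and quorum system $\mathcal F$ on $K$ if $N_G(v)\in\mathcal F$ for every $v\notin K$. The edges inside $K$ are arbitrary.

For a network $R$ and $X,Y\subseteq N$, let $e_R(X,Y)$ count the ordered pairs in $X\times Y$ that are adjacent in $R$.

**Definition 2.** Let $0<\rho<1$. A network $R$ on $N$ is *$\rho$-mixing* if, for some $d>0$ and all $X,Y\subseteq N$,
$$\Big|e_R(X,Y)-\frac dn|X||Y|\Big|\le \rho d\sqrt{|X||Y|}. \tag{1}$$
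It is a *$\rho$-expander* if, in addition, all of its degrees are at least $d/2$.

By the expander mixing lemma, a $d$-regular graph whose nontrivial eigenvalues have absolute value at most $\rho d$ is a $\rho$-expander. For each $\rho$, there are arbitrarily large such graphs of constant degree [9]. A $\rho$-mixing network has an edge (take $X=Y=N$). Applying (1) to the two ends of that edge gives
$$d\ge \frac1{2\rho}\qquad\text{whenever } n\ge 1/\rho. \tag{2}$$

A *random network* contains each pair $xy$ independently with probability $p_{xy}$. These probabilities may depend on $n$ in any way. If they all equal $p$, the network is denoted by $\mathbb G(n,p)$. It is *$\epsilon$-noisy* if they all lie in $[\epsilon,1-\epsilon]$. For example, flipping each pair of an arbitrary network with probability $\epsilon\le1/2$ gives an $\epsilon$-noisy network. We write *w.h.p.* for "with probability tending to one as $n\to\infty$".

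## III. Distance-Based Utility

Let $G_1=(N,E_1)$ be a reference network. We call its edges *demands* and denote its maximum degree by $\Delta$. Let $b$ be a nonnegative, nonincreasing benefit function with $b(\infty)=0$, and let $c>0$ be the cost of an edge. Following [6], the utility of $G=(N,E)$ is
$$u(G|G_1)=\sum_{xy\in E_1}b(d_G(x,y))-c|E|.$$
A maximizer is a *best response* (BR) to $G_1$. It need not be a subgraph of $G_1$.

If $c<b(1)-b(2)$, then $G_1$ is its own unique BR [6, Lemma 7]. If $G_1$ is complete and $b$ is strictly decreasing, the BR is a star for $b(1)-b(2)<c<b(1)+\frac{n-2}2b(2)$ [2].

**Standing assumption.** The numbers $b(1),b(2),b(3)$ and $c$ do not depend on $n$, and
$$b(1)>b(2)>b(3),\qquad c>b(1)-b(2). \tag{3}$$
All constants below may depend on these four numbers. We set
$$\beta=b(1)-b(2),\quad \eta=b(2)-b(3),\quad \gamma=c-\beta,\quad \kappa=\gamma/\beta,\quad a=c/\gamma>1,$$
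$$\ell=\lceil 5a^2\rceil,\qquad k_0=\ell^{\ell+1}.$$

Give a pair $xy$ the *price* $w(xy)=\gamma$ if it is a demand, and $w(xy)=c$ otherwise. For a set $E$ of pairs, $w(E)$ is their total price. A demand is *far* in $G$ if its ends are at distance at least three, and $\operatorname{far}(G)$ is the number of far demands. Maximizing utility is the same as minimizing the *loss*
$$\Lambda(G)=b(2)|E_1|-u(G|G_1)=w(E)+\sum_{xy\text{ far}}\big(b(2)-b(d_G(x,y))\big). \tag{4}$$
In particular, $\Lambda(G)\ge w(E)+\eta\operatorname{far}(G)$. Let $\Lambda^*$ be the minimum loss. The best star has loss
$$\Lambda^s=c(n-1)-\beta\Delta<cn. \tag{5}$$
The optimal architecture is therefore decided by terms of order at most $n$, even when there are many more demands.

## IV. Best Responses to Expanding Networks

The following example shows that a star can fail to be optimal even when all nodes are statistically identical.

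**Example 1.** Let $b(1)=2$, $b(2)=1$, $b(3)=0$, $c=1.05$ and $G_1=\mathbb G(n,0.8)$. About one fifth of the edges of any star are not demands, so its loss is about $(0.05+0.2)n=0.25n$.

Now choose three hubs, join them in a triangle, and join every other node to its two cheapest hubs. No demand is far. A node needs one non-demand edge with probability $0.096$, and two with probability $0.008$. The loss is about $(0.1+0.112)n=0.212n$. The freedom to choose among hubs more than pays for the additional edges.

Our first main result shows that, on expanding reference networks, every BR essentially works in this way.

**Theorem 1.** For every $\delta>0$ there are $\rho>0$ and $n_0$ with the following property. If $n\ge n_0$ and $G_1$ has a $\rho$-mixing spanning subgraph, then every BR to $G_1$ differs in at most $\delta n$ edges from a quorum network with at most $k_0$ hubs.

The bound $k_0$ does not depend on $\delta$. This is what will later allow us to pass from approximate to exact statements. The proof uses three lemmas.

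### A. Some Properties of Best Responses and Quorum Systems

Let $\mathcal F$ be a quorum system on $K\subseteq N$. For $v\notin K$ and $L\subseteq K$, define
$$w_v(L)=\sum_{h\in L}w(vh),\qquad w_v(\mathcal F)=\min_{L\in\mathcal F}w_v(L),\qquad \Psi(K,\mathcal F)=\sum_{v\notin K}w_v(\mathcal F).$$
The *type* of $v$ on $K$ is $A_v=N_{G_1}(v)\cap K$. Prices depend only on the type, since
$$w_v(L)=\beta\big(\kappa|L|+|L\setminus A_v|\big). \tag{6}$$

**Lemma 1.** Every BR has at most $an$ edges and at most $cn/\eta$ far demands. Moreover, $\Lambda^*\le\Psi(K,\mathcal F)+c|K|^2$ for every $K$ and $\mathcal F$.

*Proof.* The first claim follows from (4) and (5). For the second, make $K$ a clique and join each other node to a cheapest quorum. This network has diameter at most two, so its loss is the total price of its edges. ∎

The next lemma is classical. The counting argument is due to Erdős and Lovász [10].

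**Lemma 2.** Let $\mathcal H$ be a quorum system on $K$ whose quorums have at most $\ell$ elements. There is a quorum system $\mathcal F$ on some $K_0\subseteq K$, with $|K_0|\le k_0$, such that every member of $\mathcal H$ contains a member of $\mathcal F$.

*Proof.* While some quorum has a proper subset that is a transversal, replace the quorum by that subset. The process ends with a critical system $\mathcal F$.

Order the members of $\mathcal F$. Each $L\in\mathcal F$ can be generated as follows. Start with $T=\emptyset$. While $T$ misses some quorum, take the first such quorum and add to $T$ one of its elements that lies in $L$. By criticality, this ends with $T=L$. Thus the quorums are leaves of a search tree with depth and branching at most $\ell$. Hence $|\mathcal F|\le\ell^\ell$, and we take $K_0=\bigcup\mathcal F$. ∎

**Lemma 3.** For every $\delta\in(0,1)$ there are $\rho>0$ and $n_0$ such that the following holds. Suppose that $n\ge n_0$, that $G_1$ has a $\rho$-mixing spanning subgraph, and that $G$ is a BR. Then there are disjoint sets $K,Z\subseteq N$, with $|Z|\ge(1-\delta)n$, such that $\{N_G(v)\cap K:v\in Z\}$ is a quorum system.

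*Proof.* Let $J=\lceil6a/\delta\rceil$. Define decreasing sequences by
$$\tau_0=1,\qquad \sigma_i=\frac\delta3\,2^{-2a/\tau_i},\qquad \tau_{i+1}=\frac{\sigma_i^2}{16a}.$$
The degrees in $G$ sum to at most $2an$. Hence, for some $0\le i<J$, the set $M$ of nodes with degree in $[\tau_{i+1}n,\tau_in)$ has total degree at most $\delta n/3$. Let $K$ be the set of nodes of degree at least $\tau_in$. Then $|K|\le2a/\tau_i$.

Partition the nodes outside $K$ that have no neighbor in $M$ according to their *label* $N_G(v)\cap K$. Let $Z$ be the union of the classes of size at least $\sigma_in$. For large $n$,
$$|N\setminus Z|\le|K|+\delta n/3+2^{|K|}\sigma_in\le\delta n.$$

Suppose that two classes $X,Y\subseteq Z$, possibly equal, have disjoint labels. Let $R$ be the mixing subgraph. If $\rho\le\sigma_i/2$, then (1) gives $e_R(X,Y)\ge\sigma_i^2dn/2$.

Each pair counted by $e_R(X,Y)$ is an edge of $G$, is a far demand, or has a common neighbor $z$ in $G$. By Lemma 1, the first two cases account for at most $(2a+2c/\eta)n$ ordered pairs. In the third case $z\notin K\cup M$, so $z$ has degree less than $\tau_{i+1}n$. For such $z$, (1) gives
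$$e_R(N_G(z),N_G(z))\le d\,|N_G(z)|(\tau_{i+1}+\rho).$$
Sum over $z$, divide by $dn$, and use (2). This yields
$$\frac{\sigma_i^2}2\le 2\rho\Big(2a+\frac{2c}\eta\Big)+\frac{\sigma_i^2}8+2a\rho.$$
Since $\sigma_i\ge\sigma_J$, this is false once $\rho$ is small enough in terms of $\delta$. ∎

### B. Proof of the Structure Theorem

*Proof of Theorem 1.* Assume $\delta<1$, and apply Lemma 3 to a BR $G=(N,E)$ with $\delta_1=\delta/(14a^2)$. For $v\in Z$, write $L_v=N_G(v)\cap K$. Since $|Z|\ge n/2$ and $|E|\le an$, some $L_v$ has at most $2a$ elements.

Let $Z'=\{v\in Z:|L_v|\le\ell\}$ and $t=|Z\setminus Z'|$. Apply Lemma 2 to $\{L_v:v\in Z'\}$. We obtain $K_0$ and $\mathcal F$, and some $L_0\in\mathcal F$ has $|L_0|\le2a$.

Construct a quorum network $G'=(N,E')$ as follows. Make $K_0$ a clique. Join each $v\in Z'$ to a member of $\mathcal F$ contained in $L_v$. Join every other node outside $K_0$ to $L_0$. With $E^+=E'\setminus E$ and $E^-=E\setminus E'$, we have
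$$|E^+|\le2a(t+\delta_1n)+k_0^2,\qquad |E^-|\ge(\ell-2a)t\ge3a^2t.$$

The network $G'$ has no far demand, so $w(E)\le\Lambda(G)\le\Lambda(G')=w(E')$. It follows that $\gamma|E^-|\le c|E^+|$, that is, $|E^-|\le a|E^+|$. The three inequalities give $t\le2\delta_1n+k_0^2$. Thus $|E^+|\le7a\delta_1n$ for large $n$, and
$$|E\triangle E'|\le(1+a)|E^+|\le14a^2\delta_1n=\delta n.\qquad\blacksquare$$

The hub set $K$ and system $\mathcal F$ supplied by Theorem 1 satisfy
$$\Psi(K,\mathcal F)\le w(E')\le\Lambda^*+c\delta n. \tag{7}$$

### C. Comparison to Related Design Problems

Erdős, Rényi and Sós [4] asked for the fewest edges in a network of diameter two with a given maximum degree. For linear degree bounds, Pach and Surányi [11] reduced this problem to linear programs over intersecting families. The connection between sparse networks of diameter two and intersecting families is due to them, and is the closest precedent for Theorem 1. The problem studied here differs from theirs and from other related problems as follows.

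- In [4], [11], a degree bound forces several hubs, and every pair must be within two hops. Here degrees are unrestricted, there may be only $O(n)$ demands, and any demand may be abandoned.
- Dodis and Khanna [12] give a logarithmic approximation for cheapest networks of diameter two under arbitrary link costs. We seek the structure of exact optima.
- Korándi and Sudakov [13] show that, for fixed $p$, the sparsest maximal triangle-free subgraph of $\mathbb G(n,p)$ has order $n\log n$ edges. Such a subgraph keeps every demand within two hops. A BR can also buy non-demand edges, and has linear size.
- Peleg and Wool [8] study the probability that some quorum survives independent failures. A singleton is best when the survival probability is below $1/2$, and majority is best above it. Our density threshold has the same origin, although (6) also charges for the size of a quorum and for each missing element.

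## V. Exact Best Responses to Noisy Networks

When the reference network is noisy, the error in Theorem 1 can be removed. The proof is in Appendix A.

**Theorem 2.** For every fixed $\epsilon\in(0,1/2]$ there is a constant $k$ such that the following hold w.h.p. for any $\epsilon$-noisy reference network.

1. Every BR has a set of at most $k$ nodes that meets all of its edges.
2. Some BR is a quorum network with at most $k$ hubs, in which the quorum of each non-hub node is a function of its type on the hub set.
3. $\Lambda^*=\min\Psi(K,\mathcal F)+O(1)$, where the minimum is over all $K$ with $|K|\le k_0$ and all quorum systems on $K$.

Consequently, a deterministic algorithm using $O(n^{k+2})$ arithmetic operations returns an exact BR w.h.p.

The algorithm does not need to know the probabilities $p_{xy}$. Our bound on $k$ is very large, so the result does not give a practical method.

**Remark 1.** The hardness reduction in [6] uses $b(2)=b(3)=b(4)$ and $\beta<c<b(1)$, which lies outside (3). Noisy instances are easy in that range too. They have diameter two w.h.p., so a breadth-first search tree keeps every demand within four hops and attains the upper bound of [6, Lemma 4]. We do not treat the case $b(2)=b(3)>b(4)$.

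## VI. Best Responses to Specific Classes of Networks

We now identify which quorum systems are selected. The proofs for this section are in Appendix B.

### A. Networks With a Single Hub

**Theorem 3.** In each of the following cases, the best responses are exactly the stars centered at nodes of maximum degree in $G_1$.

1. $c>\frac43\beta$, and $G_1$ contains a spanning $\rho$-expander, where $\rho$ is a sufficiently small constant and $n$ is sufficiently large.
2. $\Delta\le\lambda n$ for a fixed $\lambda<\kappa$, and $G_1$ contains a spanning $\rho$-expander, where $\rho$ is sufficiently small and $n$ sufficiently large in terms of $\lambda$.
3. $G_1$ is random with $n\min p_{xy}/\log n\to\infty$ and $\max p_{xy}\le\bar p$, where $\bar p\in[1/2,1]$ is fixed and $c>2\bar p\beta$. Here the conclusion holds w.h.p.

For $\bar p=1/2$, the cost condition in the third case is just (3). Thus, for any fixed parameters satisfying (3), the best response to almost every labeled graph is a star.

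### B. Networks With Prescribed Hubs

Fix a critical quorum system $\mathcal F$ with $r$ quorums on a set $K\subseteq N$. Split $N\setminus K$ into classes $P_L$, $L\in\mathcal F$, whose sizes differ by at most one. The *planted network* has $p_{vh}=1-\epsilon$ for $v\in P_L$ and $h\in L$. All other pairs have probability $\epsilon$.

**Proposition 1.** Let $G_1$ be the planted network, with $\epsilon>0$ fixed.

1. Suppose that $0<\delta<1/(2r)$, $\kappa\le\delta/(8|K|)$ and $\epsilon\le\delta/(8k_0+8|K|)$. Then w.h.p., in every BR, all but $\delta n$ nodes have as their neighborhood the quorum that indexes their class.
2. Suppose that $\mathcal F$ is the majority system on three points, $\kappa<1/3$ and $2\epsilon<1/3-\kappa$. Then w.h.p. no star is a BR.

The first part shows that every critical system is needed in the structure theory. The second shows that the constant $4/3$ in Theorem 3 cannot be lowered.

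### C. Erdős–Rényi Networks

Fix $0<p<1$ and let $q=1-p$. For a quorum system $\mathcal F$ on $K$, let $A$ contain each element of $K$ independently with probability $p$. Define
$$\phi_{\mathcal F}(\kappa)=\mathbb E\min_{L\in\mathcal F}\big(\kappa|L|+|L\setminus A|\big),\qquad \varphi(p,\kappa)=\inf_{\mathcal F}\phi_{\mathcal F}(\kappa).$$

**Theorem 4.** Let $G_1=\mathbb G(n,p)$.

1. The infimum is attained on at most $k_0$ points, and w.h.p.
$$\max_Gu(G|G_1)=b(2)|E_1|-\beta\varphi(p,\kappa)n+O(\sqrt{n\log n}).$$
2. There is a threshold $\kappa^*(p)$ with the following properties. If $\kappa>\kappa^*(p)$, then w.h.p. every BR is a star. If $0<\kappa<\kappa^*(p)$, then w.h.p. every BR has at least three nodes of degree $\Omega(n)$, and all but $O(1)$ of its nodes have degree at least two.
3. For $p\le1/2$, we have $\kappa^*(p)=0$. For $p>1/2$, we have $\kappa^*(p)>0$ and
$$q-3q^2+q^3\le\kappa^*(p)\le\min\{2p-1,\,pq\}.$$
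4. Let $p>1/2$. The derivative $\partial\varphi/\partial\kappa$ is a nonincreasing step function with infinitely many jumps, which accumulate only at $0$. At each fixed $\kappa$ other than a jump, the number of edges per node in any BR converges in probability to this derivative. As $\kappa\to0$, the derivative is $\Theta(\log(1/\kappa))$, with constants depending on $p$.

At a small fixed $\kappa$, increasing the density of demand therefore moves the designer from one hub to several, and eventually back to one.

## VII. Multi-Layer Network Formation Game with Random Demand

Consider $m$ players and a demand network $D$. Player $i$ has parameters $b_i,c_i$ satisfying (3), with corresponding ratio $\kappa_i$. She builds a layer $H_i$, and her reference network is $D\setminus\bigcup_{j\ne i}H_j$. For complete $D$, this is the game with strategic substitutes from [6], where equilibria made of stars on subsets of the nodes were constructed.

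**Corollary 1.** Fix $m$, $p\in(0,1)$ and $\delta>0$, and let $D=\mathbb G(n,p)$. The following hold w.h.p.

1. In every pure Nash equilibrium, each $H_i$ differs in at most $\delta n$ edges from a quorum network with boundedly many hubs whose system attains $\varphi(p,\kappa_i)$. If $\kappa_i<\kappa^*(p)$, then $H_i$ is not a star.
2. There is a profile of such quorum networks, on disjoint hub sets, in which no player can gain more than $\delta n$ by deviating.

*Proof.* We use the concentration estimates of Lemma 4 in Appendix A. Fix a player and a constant $B$. Let $G_1=D\setminus H$, where $H$ is any network with at most $Bn$ edges. Deleting $H$ changes $e_D(X,Y)$ by at most
$$\min\{2Bn,|X||Y|\}\le\sqrt{2Bn|X||Y|}.$$
So, for every fixed $\rho$, w.h.p. all such networks $G_1$ are $\rho$-mixing.

Apply Theorem 1 to a BR with a small parameter $\delta'\le\delta$, obtaining a system $\mathcal F$. Deleting demands only raises prices, so (7) gives
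$$\Lambda^*\ge\beta\phi_{\mathcal F}(\kappa)n-c\delta'n-o(n).$$
On the other hand, at least half of the nodes have degree at most $4B$ in $H$. Placing an optimal system on such nodes gives $\Lambda^*\le\beta\varphi(p,\kappa)n+o(n)$. There are finitely many systems on $k_0$ points, so $\mathcal F$ is optimal when $\delta'$ is small. Since $\delta'$ is arbitrary, $\Lambda^*=\beta\varphi(p,\kappa)n+o(n)$ uniformly in $H$.

In an equilibrium every layer has $O(n)$ edges, by Lemma 1. Also, a star has loss at least $\beta(\kappa+q)n-o(n)$, while $\varphi(p,\kappa)<\kappa+q$ for $\kappa<\kappa^*(p)$ (Appendix B). This proves the first claim.

For the second, use the construction of Lemma 1 with optimal systems on disjoint hub sets. A player's hubs have bounded degree in the other layers. Her loss is therefore within $o(n)$ of the minimum. ∎

The corollary does not assert that an exact pure equilibrium exists.

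## VIII. Summary and Future Work

Under assumption (3), we showed that best responses to large expanding reference networks are close to quorum networks with boundedly many hubs. For noisy reference networks, w.h.p. an exact best response has this form and can be computed in polynomial time. The constants $4/3$ for cost and $1/2$ for density mark the limits of two general guarantees of a single hub.

Several questions remain. (1) Which quorum systems attain $\varphi(p,\kappa)$, and how fast does $\kappa^*(p)$ vanish as $p$ decreases to $1/2$? (2) Our proof needs a very small $\rho$ and gives a very large bound on the number of hubs. What are the true orders of these constants? (3) Does the game of Section VII have an exact pure equilibrium w.h.p.?

## Appendix A: Proofs for Section V

### A. Properties of Random Networks

For $A\subseteq S\subseteq N$, let $W(S,A)$ be the set of nodes outside $S$ whose type on $S$ is $A$.

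**Lemma 4.** Let $G_1$ be a random network, and fix $\rho\in(0,1)$ and an integer $t\ge1$. The following hold w.h.p.

1. If $n\min p_{xy}/\log n\to\infty$, then $G_1$ contains a spanning $\rho$-expander. If moreover $G_1=\mathbb G(n,p)$, it is itself one, with $d=np$.
2. All degrees, all $|W(S,A)|$ and all $\Psi(S,\mathcal F)$ with $|S|\le t$ are within $O(\sqrt{n\log n})$ of their expectations.
3. If $G_1$ is $\epsilon$-noisy for a fixed $\epsilon>0$, then for all $A\subseteq S$ with $|S|\le t$,
$$\tfrac12\epsilon^{|S|}n\le|W(S,A)|\le2(1-\epsilon)^{|S|}n. \tag{8}$$

*Proof.* Let $p=\min p_{xy}$, and couple $G_1$ so that it contains $R=\mathbb G(n,p)$. By the matrix Bernstein inequality [14], w.h.p. the adjacency matrix of $R$ differs from the all-$p$ matrix by $O(\sqrt{np\log n})=o(np)$ in operator norm. This gives (1) with $d=np$. The Chernoff bound gives the minimum degree.

Each $|W(S,A)|$ is a sum of at most $n$ independent indicators. By Hoeffding's inequality, it deviates from its mean by more than $\sqrt{(t+1)n\log n}$ with probability at most $2n^{-2t-2}$. There are $O(n^t)$ pairs $(S,A)$. Degrees and the values $\Psi(S,\mathcal F)$ are bounded linear combinations of these counts. This proves the second claim, and the third follows. ∎

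### B. Proof of Theorem 2

Let $g\le c$ be the least positive difference between two numbers of the form $i\gamma+jc$, with integers $0\le i,j\le k_0$. Choose $\delta>0$, and then an integer $t$, so that
$$ck_02^{k_0+2}\delta<g\epsilon^{k_0}/4,\qquad 2(1-\epsilon)^t<\delta/2. \tag{9}$$
We use Lemma 4 only with parameters determined by $\epsilon$ and the numbers in (3). We assume its conclusions and take $n$ large.

Let $G=(N,E)$ be any BR. Theorem 1 gives a quorum network $(N,E')$ with hub set $K$ and system $\mathcal F$, where $|K|\le k_0$ and $|E\triangle E'|\le\delta n$. All but $2\delta n$ nodes outside $K$ therefore have $N_G(v)\in\mathcal F$. Define
$$V_L=\{v\notin K:N_G(v)=L\},\qquad \mathcal H=\{L\in\mathcal F:|V_L|\ge\delta n\},\qquad Z=\bigcup_{L\in\mathcal H}V_L.$$
Then
$$|N\setminus Z|\le k_0+2\delta n+2^{k_0}\delta n\le2^{k_0+2}\delta n<n/2. \tag{10}$$
In particular, $\mathcal H$ is nonempty, so it is a quorum system. For $x\notin K$, write $L_x=N_G(x)\cap K$.

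*Step 1: For all but $t2^{k_0}$ nodes $x\notin K$, the set $L_x$ is a transversal of $\mathcal H$.*

Suppose that $L_x$ misses $L\in\mathcal H$. Then $x$ is at distance at least three from every node of $V_L$. One new edge from $x$ to a hub in $L$ reduces all these distances to two. Since $G$ is optimal, $x$ has at most $c/\eta$ demands to $V_L$.

If a set $S$ of $t$ nodes missed the same $L$, we would have $|W(S,\emptyset)|\ge\delta n-tc/\eta$. This contradicts (8) and (9).

*Step 2: If $T$ is a transversal of $\mathcal H$, then $w_v(T)\ge w_v(\mathcal H)$ for every $v\notin K$.*

Otherwise, $T$ saves at least $g$ for every node with the same type as $v$ on $K$. By (8), there are at least $\epsilon^{k_0}n/2$ such nodes. Since $\mathcal H\cup\{T\}$ is a quorum system, Lemma 1 gives
$$\Lambda^*\le\Psi(K,\mathcal H)-g\epsilon^{k_0}n/2+ck_0^2.$$
But counting only the edges at $Z$, and using (9) and (10), gives
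$$\Lambda^*\ge\sum_{v\in Z}w_v(\mathcal H)\ge\Psi(K,\mathcal H)-g\epsilon^{k_0}n/4.$$
These bounds are incompatible for large $n$.

*Step 3: There are only boundedly many exceptions.*

Let $E_0$ be the set of edges of $G$ with no end in $K$. Let $Q$ be the set of nodes $x\notin K$ for which $L_x$ is a transversal of $\mathcal H$ and $w_x(L_x)>w_x(\mathcal H)$. By (4) and Steps 1 and 2,
$$\begin{aligned}\Lambda^*&\ge\sum_{x\notin K}w_x(L_x)+\gamma|E_0|+\eta\operatorname{far}(G)\\&\ge\Psi(K,\mathcal H)-ck_0t2^{k_0}+g|Q|+\gamma|E_0|+\eta\operatorname{far}(G).\end{aligned}$$
Lemma 1 gives $\Lambda^*\le\Psi(K,\mathcal H)+ck_0^2$. Hence $|Q|$, $|E_0|$ and $\operatorname{far}(G)$ are bounded by constants, and
$$\Lambda^*=\Psi(K,\mathcal H)+O(1). \tag{11}$$
Together with Lemma 1, this proves the third claim.

*Step 4: An exact quorum network.*

Let $C$ consist of $K$, $Q$, the exceptional nodes of Step 1, the ends of the edges in $E_0$, and the ends of all far demands. Every remaining node has its neighborhood in $K$. For each set that occurs as such a neighborhood, move one node with that neighborhood into $C$, and call it a *representative*. Now $|C|$ is at most a constant $k$, and $C$ meets every edge. This proves the first claim.

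For each $A\subseteq C$, let $f(A)$ be a most frequent $G$-neighborhood among the nodes of $W(C,A)$. Let $U_A\subseteq W(C,A)$ be the set of nodes with that neighborhood. By (8), $|U_A|\ge\epsilon^k2^{-k_0-1}n$. By (1), with $\rho<\epsilon^k2^{-k_0-1}$, there is a demand between any two sets $U_A$ and $U_{A'}$. Its ends lie outside $C$, so it is neither far nor an edge of $G$. Therefore $f(A)\cap f(A')\ne\emptyset$.

Let $G^*$ agree with $G$ inside $C$, and join each node of $W(C,A)$ to $f(A)$. This is a quorum network of the required form. Its total price equals that of $G$, because each $v\notin C$ pays $w_v(\mathcal H)$ in both networks.

It remains to compare distances. In both networks, each node outside $C$ has the same neighborhood as a representative. A path between two nodes of $C$ can thus be rerouted inside $C$ without increasing its length. So these distances are the same in $G$ and $G^*$.

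Next, consider a demand $vx$ with $v\in W(C,A)$ and $x\in C$, and take $v'\in U_A$. The pair $v'x$ is also a demand, and it is not far in $G$. Hence
$$d_{G^*}(v,x)=1+\min_{h\in f(A)}d_G(h,x)=d_G(v',x)\le2.$$
Finally, any two nodes outside $C$ share a neighbor in $G^*$. The two networks thus have the same far demands, at the same distances. By (4), $G^*$ is a BR, which proves the second claim.

The algorithm tries every set $C$ of at most $k$ nodes, every network on $C$, and every map $f:2^C\to2^C$, and returns the best resulting network. There are $O(n^k)$ candidates. Each has $O(n)$ edges, so its utility can be computed in $O(n^2)$ operations by breadth-first searches. ∎

## Appendix B: Proofs for Section VI

### A. Proof of Theorem 3

We need two intermediate results. The first reduces the theorem to a comparison between quorum systems.

**Lemma 5.** For every $\xi>0$, the following holds when $\rho$ is small enough and $n$ is large enough. Suppose that $G_1$ contains a spanning $\rho$-expander, and that
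$$\Psi(K,\mathcal F)\ge\Lambda^s+\xi n \tag{12}$$
whenever $|K|\le k_0$ and $\mathcal F$ has no singleton quorum. Then every BR is a star.

*Proof.* Choose $\delta>0$ with $c\delta<\xi$ and $6a\delta\le1/8$. Choose $\rho$ small enough for Theorem 1, with $\rho\sqrt{3a}\le1/8$ and $\rho<\eta/(16c)$.

Let $G$ be a BR. By (7) and (12), the system supplied by Theorem 1 contains a singleton $\{h\}$, so every quorum contains $h$. Let $X$ be the set of nodes other than $h$ that are not adjacent to $h$ in $G$. Then $|X|\le\delta n+k_0\le2\delta n$.

Let $E_0$ be the set of edges of $G$ that avoid $h$. Comparing $G$ with the star centered at $h$ gives
$$\gamma|E_0|+\eta\operatorname{far}(G)\le c|X|. \tag{13}$$
If $X$ is empty, then so is $E_0$, and $G$ is a star.

Otherwise, let $Y$ consist of $h$ and the ends of the edges in $E_0$. By (13), $|Y|\le2a|X|+1\le3a|X|$. A node outside $Y$ has no neighbor in $G$ except possibly $h$. Thus every demand between $X$ and $N\setminus Y$ is far. For the expander $R$,
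$$e_R(X,N\setminus Y)\ge d|X|\Big(\frac12-6a\delta-\rho\sqrt{3a}\Big)\ge\frac{d|X|}4.$$
By (2), $\operatorname{far}(G)\ge d|X|/8\ge|X|/(16\rho)$. This contradicts (13). ∎

The second result is a special case of Kleitman's weighted form of Chvátal's conjecture, proved by Chang, Liu and Liu [15, Proposition 5.3]. This case has a short direct proof. It combines Fourier weights of the kind proposed in [16] with the standard comparison between the Fourier spectrum and pivotality (see [17]).

**Lemma 6.** For every quorum system $\mathcal F$ on $K$ there is a probability vector $\nu$ on $K$ with the following property. If $A$ contains each $h\in K$ independently with probability $p_h\le1/2$, then
$$\Pr[A\text{ contains a quorum}]\le\sum_h\nu_hp_h.$$

*Proof.* Extend $\mathcal F$ to a maximal intersecting family $\mathcal U\subseteq2^K$. This family is closed under supersets and contains exactly one set from each complementary pair. Its $\pm1$-valued indicator $f$ on $\{-1,1\}^K$ is therefore monotone and odd. Put
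$$\nu_h=\sum_{S\ni h}\hat f(S)^2/|S|.$$
These weights sum to one, by Parseval's identity and $\hat f(\emptyset)=0$.

We show that $\Pr[A\in\mathcal U]\le\sum_h\nu_hp_h$. Both sides are affine in each $p_h$. We may thus assume that $p_h=0$ on a set $B$ and $p_h=1/2$ elsewhere.

Let $f^+$ and $f^-$ be obtained by fixing all coordinates in $B$ to $1$ and $-1$, respectively. Under the uniform measure, oddness and monotonicity give $\Pr[f^+\ne f^-]=1-2\Pr[A\in\mathcal U]$. Also,
$$\nu(B)\le\sum_{S\cap B\ne\emptyset}\hat f(S)^2=\mathbb E\operatorname{Var}(f\mid x_{K\setminus B})\le\Pr[f^+\ne f^-].$$
The last step holds because the conditional variance is at most one, and is zero when $f^+=f^-$. Hence $\Pr[A\in\mathcal U]\le(1-\nu(B))/2=\sum_h\nu_hp_h$. ∎

*Proof of Theorem 3.* The best stars are those centered at nodes of maximum degree. By Lemmas 4 and 5, it suffices to verify (12) in each case. Let $|K|\le k_0$, and let $L_0$ be a smallest quorum of $\mathcal F$, with $s=|L_0|\ge2$.

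*Case 1.* Here $\kappa>1/3$. We claim that some probability vector $\nu$ on $K$ satisfies
$$\nu(L)\ge1-\frac{|L|-1}3\qquad\text{for all }L\in\mathcal F. \tag{14}$$
If $s\ge3$, take the uniform distribution on $L_0$. If $s=2$, the quorums of size two either form a triangle or share a point $h$. For a triangle, take the uniform distribution on its three points, at least two of which lie in every quorum. Otherwise, choose a quorum $\{h,h'\}$ and put $\nu_h=2/3$ and $\nu_{h'}=1/3$. This proves the claim.

Now $|L\setminus A_v|\ge\nu(L)-\nu(A_v)$. By (6) and (14), every quorum satisfies
$$w_v(L)/\beta\ge\kappa+1-\nu(A_v)+(\kappa-\tfrac13)(|L|-1).$$
We have $|L|\ge2$, $\beta(\kappa+1)=c$ and $\sum_{v\notin K}\nu(A_v)\le\Delta$. Summing over $v$ gives
$$\Psi(K,\mathcal F)\ge\Lambda^s+\beta(\kappa-\tfrac13)n-O(1).$$

*Case 2.* Every node outside $K$ pays at least $\gamma s$. It pays at least $\beta$ more unless it has a demand to a member of $L_0$. At most $s\Delta$ nodes have such a demand. With $n'=n-|K|$,
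$$\Psi(K,\mathcal F)\ge(\gamma s+\beta)n'-\beta s\Delta=cn'-\beta\Delta+(s-1)(\gamma n'-\beta\Delta).$$
This is at least $\Lambda^s+\beta(\kappa-\lambda)n-O(1)$.

*Case 3.* Here $\kappa>2\bar p-1$. Take $\nu$ from Lemma 6. Fix $v\notin K$, let $L$ be a cheapest quorum for $A_v$, and put $\mu_v=\sum_h\nu_hp_{vh}$. Form $A'$ by keeping each element of $A_v$ independently with probability $1/(2\bar p)$. Lemma 6 applies to $A'$, so
$$1-\frac{\mu_v}{2\bar p}\le\Pr[L\not\subseteq A']\le\mathbb E|L\setminus A'|=\mathbb E|L|-\frac{\mathbb E|L\cap A_v|}{2\bar p}.$$
Rearranging gives
$$\mathbb E|L\setminus A_v|\ge1-\mu_v-(2\bar p-1)(\mathbb E|L|-1).$$
Since $|L|\ge2$, it follows from (6) that
$$\mathbb E\,w_v(\mathcal F)\ge c-\beta\mu_v+\beta(\kappa-2\bar p+1).$$
The sum $\sum_v\mu_v$ is at most the largest expected degree. By Lemma 4, w.h.p. all the systems under consideration satisfy
$$\Psi(K,\mathcal F)\ge\Lambda^s+\beta(\kappa-2\bar p+1)n-o(n).\qquad\blacksquare$$

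### B. Proof of Proposition 1

Joining each class to its own quorum, and making $K$ a clique, shows that w.h.p.
$$\Lambda^*\le\beta(\kappa+\epsilon)\Big(\max_{L\in\mathcal F}|L|\Big)n+o(n). \tag{15}$$

For the first part, let $G=(N,E)$ be a BR. By Lemma 4, we may apply Theorem 1 with parameter $\delta/8$. This gives a quorum network $(N,E')$ with hub set $K'$. Discard $K\cup K'$, and then the following nodes, in order.

- Discard the ends of the edges in $E\triangle E'$. There are at most $\delta n/4$ of these.
- Discard the nodes incident with a non-demand edge of $G$. There are at most $\Lambda^*/c\le\delta n/4+o(n)$ such edges. Each accounts for at most one remaining node, since its other end is then in $K'$.
- Discard each $v\in P_L$ that has a demand to $K'\setminus L$. By Hoeffding's inequality, w.h.p. every node lies in at most $2\epsilon n$ demands that had probability $\epsilon$. So this removes at most $2\epsilon k_0n\le\delta n/4$ nodes.

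Fewer than $\delta n$ nodes are discarded, so each class retains a node. A retained node $v\in P_L$ has $N_G(v)\subseteq L$. The neighborhoods of retained nodes pairwise intersect, so $N_G(v)$ meets every member of $\mathcal F$. Criticality now gives $N_G(v)=L$.

For the second part, w.h.p. $\Delta\le2n/3+o(n)$. Thus every star has loss at least $\beta(\kappa+1/3)n-o(n)$. By (15), $\Lambda^*\le\beta(2\kappa+2\epsilon)n+o(n)$, which is smaller. ∎

### C. Proof of Theorem 4

*Part 1.* By (6), $\mathbb E\,\Psi(K,\mathcal F)=\beta\phi_{\mathcal F}(\kappa)(n-|K|)$. Theorem 2 and Lemma 4 give the stated formula, with the infimum restricted to systems on at most $k_0$ points. For any other fixed system, Lemma 1 gives $\Lambda^*\le\beta\phi_{\mathcal F}(\kappa)n+o(n)$ w.h.p. Hence no system does better.

*Part 2.* A system containing a singleton has $\phi_{\mathcal F}(\kappa)=\kappa+q$. For any other system, $\phi_{\mathcal F}$ has slope at least two. Define
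$$\kappa^*(p)=\sup\big(\{0\}\cup\{\kappa>0:\varphi(p,\kappa)<\kappa+q\}\big).$$

If $\kappa>\kappa^*$, choose $\kappa'\in(\kappa^*,\kappa)$. Every system without a singleton then has $\phi_{\mathcal F}(\kappa)\ge\kappa+q+(\kappa-\kappa')$. W.h.p. $\Lambda^s=\beta(\kappa+q)n+o(n)$, so Lemma 5 shows that every BR is a star.

If $\kappa<\kappa^*$, the slope bound gives $\varphi(p,\kappa)<\kappa+q$. Given a BR, consider the system $\mathcal H$ from the proof of Theorem 2. There are finitely many systems on $k_0$ points, so (11) forces $\phi_{\mathcal H}(\kappa)=\varphi(p,\kappa)$ for large $n$. If all quorums of $\mathcal H$ shared a point, we would have $\phi_{\mathcal H}(\kappa)\ge\kappa+q$. Thus they have no common point. It follows that they cover at least three nodes, each of degree at least $\delta n$, and that every transversal has at least two elements. Step 1 of that proof gives the remaining assertion.

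*Part 3.* The third case of Theorem 3, with $\bar p=\max\{p,1/2\}$, gives $\kappa^*\le\max\{0,2p-1\}$.

Suppose that a smallest quorum of $\mathcal F$ has size $s$. With probability $q^s$, the set $A$ misses this quorum, and then no quorum lies in $A$. Hence
$$\phi_{\mathcal F}(\kappa)\ge\kappa s+q^s. \tag{16}$$
Since $q-q^s\le(s-1)pq$, this gives $\kappa^*\le pq$.

The majority system on three points has value $2\kappa+3pq^2+2q^3=2\kappa+3q^2-q^3$. This gives the lower bound on $\kappa^*$.

Now let $p>1/2$ and $\kappa<1$. Use the majority system on $2j-1$ points, where
$$j=\left\lceil\frac{\log(1/\kappa)}{2(p-1/2)^2}\right\rceil.$$
Hoeffding's inequality gives $\Pr[|A|<j]\le\kappa$, and therefore
$$\varphi(p,\kappa)\le2j\kappa. \tag{17}$$
The right side tends to zero with $\kappa$, so $\kappa^*>0$.

*Part 4.* On each interval $[\kappa_0,\infty)$ with $\kappa_0>0$, the number $k_0$ is bounded. There $\varphi$ is a minimum of finitely many concave, piecewise linear functions. Its derivative is thus a nonincreasing step function with finitely many jumps on that interval.

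Let $G=(N,E)$ be a BR at $\kappa$. Changing the edge cost to $\beta(1+\kappa')$ changes its loss by $\beta(\kappa'-\kappa)|E|$. By Part 1, for each fixed $\kappa'>0$, w.h.p.
$$\varphi(p,\kappa')\le\varphi(p,\kappa)+(\kappa'-\kappa)|E|/n+o(1).$$
Take $\kappa'$ on each side of $\kappa$ within the same linear piece. This shows that $|E|/n$ converges to the derivative.

Finally, (17) gives $|E|\le\Lambda^*/\gamma\le(2j+o(1))n$. For the lower bound, let $\kappa<\kappa^*$, and let $s$ be the smallest size of a quorum in $\mathcal H$. By (10), $|E|\ge sn/2$. By (16) and (17), $q^s\le2j\kappa$, so $s=\Omega(\log(1/\kappa))$. The derivative is therefore $\Theta(\log(1/\kappa))$. It is unbounded, so it has infinitely many jumps. ∎
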